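\documentclass[11pt]{amsart}
\usepackage{amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\def\E{{\mathbb E}}
\def\P{{\mathbb P}}
\def\R{{\mathbb R}}
\def\cF{{\mathcal F}}
\def\cI{{\mathcal I}}
\def\cJ{{\mathcal J}}
\def\cT{{\mathcal T}}
\def\cV{{\mathcal V}}
\def\cZ{{\mathcal Z}}
\def\w{{\omega}}
\def\dint{\,\textup{d}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\Var}{Var}

\begin{document}

\title[Monotonicity of expected face numbers]{Monotonicity of expected face numbers of random polytopes in simplices and homogeneous convex bodies}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Let $P_n$ be the convex hull of $n$ independent uniform points in a simplex of dimension $d\ge 2$. We prove that for $0\le j\le d-1$ the expected number of $j$-dimensional faces of $P_n$ is strictly increasing in $n\ge d+1$. The same holds in every convex body whose projective automorphisms act transitively on its interior, and for Dirichlet distributions with all parameters at least one.
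\end{abstract}

\maketitle

\section{Introduction}

Take independent, identically distributed points $X_1,\dots,X_n$ in $\R^d$ whose distribution has a density, and form the random polytope $P_n=[X_1,\dots,X_n]$, their convex hull. We write $f_j(P_n)$ for the number of its $j$-dimensional faces. For uniform points in a convex body $K$ the expectation $\E f_j(P_n)$ is of order $n^{(d-1)/(d+1)}$ if $K$ is smooth with positive curvature, and of order $\log^{d-1}n$ if $K$ is a polytope, see B\'ar\'any and Buchta \cite{BB} and Reitzner \cite{Re}.

Asymptotic results of this kind do not decide whether one additional point increases $\E f_j(P_n)$. Beermann and Reitzner \cite{BR} showed that it does for the number of facets, if the points are Gaussian or uniform in a ball. In this note we prove monotonicity for faces of all dimensions and for a class of convex bodies which contains both the ball and the simplex. Section~\ref{sec:results} describes earlier work and states the results. They follow from a theorem on Wishart distributions, which is formulated in Section~\ref{sec:wishart} and proved in Section~\ref{sec:proof}. Background on random polytopes can be found in \cite{SW}.

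\section{Monotonicity of the $f$-vector with respect to $n$}\label{sec:results}

Is it true that for uniform points in a convex body $K\subset\R^d$, $d\ge2$,
\begin{equation}\label{eq:mon}
\E f_j(P_n)<\E f_j(P_{n+1})\qquad\text{for all } n\ge d+1,\ 0\le j\le d-1\,?
\end{equation}
For vertices the monotonicity question appears in Vu \cite{Vu}. Some assumption on the distribution is needed: B\'ar\'any, Fradelizi, Goaoc, Hubard and Rote \cite{BFGHR} showed that monotonicity can fail for general probability measures in the plane.

Devillers, Glisse, Goaoc, Moroz and Reitzner \cite{DGGMR} settled the case of planar convex bodies, and obtained monotonicity of the facet number for smooth bodies and large $n$. The result of Beermann and Reitzner \cite{BR} on facets, which originates in Beermann's thesis, was extended by Bonnet et al.\ \cite{Bo} to further rotation invariant distributions. Faces of all dimensions were then treated by Kabluchko and Th\"ale \cite{KT} for Gaussian points, and by Kabluchko, Th\"ale and Zaporozhets \cite{KTZ} for beta and beta-prime distributions, which covers the ball. Recently Aiger \cite{Ai} proved \eqref{eq:mon} for all convex bodies in $\R^3$, and Pafis and Tziotziou \cite{PT} proved the case $j=0$ for all convex bodies in all dimensions. For $d\ge4$ the number of vertices no longer determines the other face numbers, and ellipsoids are the only bodies for which these works give \eqref{eq:mon}.

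We call a convex body $K\subset\R^d$ \emph{homogeneous} if its projective automorphisms act transitively on its interior. Equivalently, the open cone
$$C=\{t(x,1)\colon t>0,\ x\in\operatorname{int}K\}\subset\R^{d+1}$$
is a homogeneous cone, that is, its linear automorphisms act transitively on it. Examples are simplices, ellipsoids, pyramids over homogeneous bodies, joins of homogeneous bodies, and the sets of real or complex positive semidefinite matrices of trace one. From $d=10$ on there are continuous families of affinely inequivalent homogeneous bodies, see \cite{Vi, YN}.

\begin{theorem}\label{th:body}
Let $d\ge2$, and let $K\subset\R^d$ be a simplex or, more generally, a homogeneous convex body. For independent uniform points in $K$,
$$\E f_j(P_n)<\E f_j(P_{n+1})\qquad\text{for all } n\ge d+1,\ 0\le j\le d-1 .$$
\end{theorem}

The method also applies to non-uniform distributions. Recall that the Dirichlet distribution on a $d$-simplex has a density proportional to $\prod_{k=1}^{d+1}x_k^{\alpha_k-1}$ in barycentric coordinates.

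\begin{theorem}\label{th:dir}
Let $d\ge 2$. Then \eqref{eq:mon} holds for every Dirichlet distribution with $\alpha_1,\dots,\alpha_{d+1}\ge1$. It holds with $\le$ in place of $<$ if the points have independent coordinates, each of which is either normal or gamma distributed with shape parameter at least one.
\end{theorem}

Both cases treated in \cite{BR} are thus included. Since the Poisson distribution is stochastically increasing in its parameter, the corresponding Poisson polytopes have expected face numbers which are monotone in the intensity.

In a ball, parallel hyperplane sections are similar, so the mean volume of a random simplex in a section is known up to a constant factor. This is what \cite{BR} exploits, and it is not available in a simplex, where parallel sections change their shape. We replace parallel hyperplanes by curves of hyperplanes along which the sections remain affinely equivalent. The affine maps involved preserve a complete flag, and this allows us to pass from facets to all faces. The argument depends on homogeneity and does not settle \eqref{eq:mon} for arbitrary convex bodies. For example, it does not apply to the cube.

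\section{Wishart distributions on homogeneous cones}\label{sec:wishart}

We need two facts from the theory of homogeneous cones. The dual of a homogeneous cone is homogeneous (Vinberg \cite{Vi}), and every homogeneous cone is linearly isomorphic to a cone $\Omega$ of the following kind (Ishi \cite{Is}, see also \cite[Section 3.2]{GI}).

There are a partition $N=N_1+\dots+N_r$ and linear spaces $\cV_{lk}$ of real $N_l\times N_k$ matrices, $1\le k<l\le r$. Let $\cZ$ be the space of symmetric $N\times N$ block matrices whose diagonal blocks are multiples of the identity and whose block $(l,k)$ lies in $\cV_{lk}$ for $k<l$. Let $\cT$ be the set of lower triangular block matrices $T$ with diagonal blocks $t_kI_{N_k}$, $t_k>0$, and with block $(l,k)$ in $\cV_{lk}$. The spaces $\cV_{lk}$ are such that $\cT$ is a group which acts on $\cZ$ by
$$\rho(T)\xi=T\xi T^\top ,$$
and this action is simply transitive on the cone $\Omega$ of positive definite matrices in $\cZ$. By transitivity, any prescribed point of the original cone can be identified with the identity matrix $I$. For the simplex it suffices to think of $\cZ$ and $\cT$ as consisting of diagonal matrices.

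Let $C\subset\cZ^*$ be the open dual cone of $\Omega$. Every nonzero positive semidefinite $\xi\in\cZ$ is strictly positive on $C$. We call a random vector $Y\in\cZ^*$ a \emph{Wishart vector with parameters} $\alpha_1,\dots,\alpha_r$ if it has a density $\phi(y)=h(y)e^{-\langle I,y\rangle}$, where $h$ vanishes outside $C$ and
\begin{equation}\label{eq:h}
h(\rho(T)^*y)\det\rho(T)=\chi(T)\,h(y),\qquad \chi(T)=\prod_{k=1}^r t_k^{2\alpha_k},
\end{equation}
for all $T\in\cT$ and $y\in\cZ^*$. Then
\begin{equation}\label{eq:tilt}
\phi(\rho(T)^*y)\det\rho(T)=\chi(T)\,e^{-\langle TT^\top-I,\,y\rangle}\phi(y).
\end{equation}
This expresses the well known property of Wishart distributions that an exponential change of measure amounts to a linear map, cf.\ \cite[Proposition 2.13]{GI}.

\begin{theorem}\label{th:wishart}
Let $\dim\cZ=d+1\ge3$, and let $Y_1,Y_2,\dots$ be independent copies of a Wishart vector with parameters $\alpha_1,\dots,\alpha_r\ge1$. Then \eqref{eq:mon} holds for the points $X_i=Y_i/\langle I,Y_i\rangle$ in the $d$-dimensional affine space $\{y\colon\langle I,y\rangle=1\}$.
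\end{theorem}

\section{Face numbers of Wishart polytopes}\label{sec:proof}

We first write $f_j(P_n)$ as a sum of weighted facet numbers of projections of $P_n$. Each expected weighted facet number is then decomposed into one-dimensional integrals. As in \cite{DGGMR, BR}, their monotonicity in $n$ comes down to a property of a single function of the mass cut off by a hyperplane. Theorems~\ref{th:body} and~\ref{th:dir} are deduced at the end.

\subsection{From Faces to Weighted Facets}
Let $m\ge2$, and let $\pi\colon\R^m\to\R^{m-2}$ omit the last two coordinates. Consider $x_1,\dots,x_n\in\R^m$, $n\ge m+1$, such that any $m+1$ of these points, and the images of any $m-1$ of them, are affinely independent. The images of any $m$ of the points then satisfy an affine dependence which is unique up to a factor and has no zero coefficient. If $p$ of its coefficients are positive, we give these $m$ points the weight
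$$w_j=\frac12\left[\binom p{m-1-j}+\binom{m-p}{m-1-j}\right].$$
An identity relating the face numbers of an arbitrary polytope to a projection of codimension two is due to Hinman \cite[Proposition 4.4]{Hi}. We include a proof of the simplicial version that we use.

\begin{lemma}\label{le:comb}
For $P=[x_1,\dots,x_n]$ and $0\le j\le m-1$,
$$f_j(P)=f_j(\pi P)+\sum_{F\text{ facet of }P}w_j(F),$$
where $f_j(\pi P)$ counts proper faces only.
\end{lemma}

\begin{proof}
The case $j=m-1$ is trivial, so let $j\le m-2$ and put $V=\ker\pi$. Let $F$ be a facet with outer normal $u_F$, and let $(\sigma_i)$ be the affine dependence of its projected vertices. Then $V\cap u_F^\perp$ is the line spanned by $v_F=\sum\sigma_ix_i$. For a $j$-face $G$ let
$$C_G=\{v\colon\langle u_F,v\rangle\le0\text{ for all facets }F\supset G\}$$
be the cone of directions pointing into $P$ from a relative interior point of $G$. If $G\subset F$, then $v_F\in C_G$ if and only if $\sigma_i>0$ for the $m-1-j$ vertices of $F$ outside $G$. Hence $2\sum_Fw_j(F)$ is the number of pairs $G\subset F$ for which $C_G$ contains $v_F$ or $-v_F$.

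We count these pairs for fixed $G$. The cone $V\cap C_G$ is an intersection of at least two halfplanes of $V$, bounded by the lines $\R v_F$, $F\supset G$. If $v_F$ or $-v_F$ lies in $C_G$, it points into the relative interior of $F$. So a nonzero vector of $V\cap C_G$ lies on $\R v_F$ for at most one $F\supset G$. Therefore $V\cap C_G$ is either $\{0\}$ or a pointed two-dimensional cone. In the first case $G$ occurs in no pair, in the second case in exactly two.

It remains to see that the first case occurs $f_j(\pi P)$ times. If $V\cap C_G=\{0\}$, some combination of the $u_F$, $F\supset G$, with strictly positive coefficients is orthogonal to $V$. This vector exposes $G$. So $G$ is the preimage in $P$ of a proper face of $\pi P$, which by general position has dimension $j$. Conversely, by general position the preimage in $P$ of a proper $j$-face of $\pi P$ is a $j$-face $G$ on which $\pi$ is injective, and then $V\cap C_G=\{0\}$.
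\end{proof}

From now on we work under the assumptions of Theorem~\ref{th:wishart}. Let $b_0\in\cZ$ have the identity as its last diagonal block and zeros elsewhere, so that $\rho(T)b_0=t_r^2b_0$. There are $\cT$-invariant subspaces
$$\R b_0=W_0\subset W_1\subset\dots\subset W_d=\cZ,\qquad \dim W_m=m+1.$$
To see this, order the matrix positions on and below the diagonal lexicographically. An entry of $T\xi T^\top$ depends only on the entries of $\xi$ at the same or at earlier positions. Hence the matrices in $\cZ$ which vanish on a given initial segment of positions form an invariant subspace. Adding $\R b_0$ to each of these subspaces and deleting repetitions gives the flag.

Choose $b_1,\dots,b_d$ such that $b_0,\dots,b_m$ span $W_m$ for each $m$. Since $\langle b_0,Y_i\rangle>0$, we can define $P_n^m\subset\R^m$ as the convex hull of the points
$$\langle b_0,Y_i\rangle^{-1}\big(\langle b_1,Y_i\rangle,\dots,\langle b_m,Y_i\rangle\big),\qquad i=1,\dots,n.$$
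Both $P_n^d$ and $P_n$ are cross-sections of the cone spanned by $Y_1,\dots,Y_n$, so they have the same face numbers. Lemma~\ref{le:comb} applies almost surely to $P_n^d,P_n^{d-2},\dots$ and gives
\begin{equation}\label{eq:sum}
\E f_j(P_n)=\varepsilon+\sum_m\cF_m(n),\qquad \cF_m(n)=\E\sum_{F\text{ facet of }P_n^m}w_j(F).
\end{equation}
The sum runs over $m\equiv d \pmod 2$ with $\max(2,j+1)\le m\le d$. The constant $\varepsilon$ equals $2$ if $j=0$ and $d$ is odd, and $0$ otherwise. For the smallest $m$ in the sum the weight is a positive constant: it is $1$ if $m=j+1$, it is $m/2$ if $m=j+2$, and it is $1/2$ if $(m,j)=(3,0)$. So it suffices to prove that each $\cF_m$ is either identically zero or strictly increasing.

We fix $m\ge2$ and write $W=W_m$, $\rho_W(T)=\rho(T)|_W$ and $\cF=\cF_m$. The weight of $m$ sample points is determined by the signs in the linear dependence of the corresponding restrictions $Y_i|_{W_{m-2}}$. We regard it as a function $w(y_1,\dots,y_m)\ge0$ on $(W^*)^m$, which is set to zero if some $m-1$ of the restrictions are linearly dependent. Because $W_{m-2}$ is invariant, $w$ does not change when $\rho_W(T)^*$ is applied to all its arguments.

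\subsection{One-Dimensional Marginals}
For a symmetric matrix $\xi$ let $\underline\xi$ be the lower triangular matrix with $\underline\xi+\underline\xi^\top=\xi$. The matrices $\underline\xi$, $\xi\in\cZ$, form the Lie algebra of $\cT$. We use the left and right multiplications of Vinberg's algebra \cite{Vi},
$$L_\xi\eta=\underline\xi\,\eta+\eta\,\underline\xi^\top,\qquad R_\xi\eta=L_\eta\xi .$$
Since $W$ is invariant, both operators map $W$ into $W$ if $\xi\in W$. All traces below are taken on $W$.

Let $U$ be the open set of indefinite matrices in $W$. Let $\xi\in U$ have extreme eigenvalues $\lambda_-<0<\lambda_+$. Then $I+c\xi\in\Omega$ precisely for $c$ in the interval $J_\xi=(-1/\lambda_+,1/|\lambda_-|)$. For these $c$ define $T_c\in\cT$ and $\xi_c\in U$ by
$$T_cT_c^\top=I+c\xi,\qquad \xi_c=\rho(T_c)^{-1}\xi .$$
Let $\psi$ be the density of $Z=\langle\xi,Y\rangle$, and put $M(c)=\E e^{-cZ}$. Integrating \eqref{eq:tilt} against functions of $\langle\xi,y\rangle=\langle\xi_c,\rho(T_c)^*y\rangle$ shows that
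\begin{equation}\label{eq:marg}
M(c)=\frac1{\chi(T_c)},\qquad \langle\xi_c,Y\rangle\text{ has the density }\frac{e^{-cx}\psi(x)}{M(c)} .
\end{equation}

\begin{lemma}\label{le:marg}
For $\xi\in U$ the following holds.
\begin{enumerate}
\item[(i)] $M(c)=\prod_\lambda(1+c\lambda)^{-a_\lambda}$, a finite product over nonzero $\lambda\in[\lambda_-,\lambda_+]$ with real exponents, and
$$A(u):=\sum_{\lambda\colon\lambda/u>1}a_\lambda\ge1\qquad\text{for } u\in(\lambda_-,\lambda_+)\setminus\{0\}.$$
\item[(ii)] The eigenvalues of $R_\xi$ on $W$ are real and lie in $[\lambda_-,\lambda_+]$. Every $\lambda$ with $a_\lambda\ne0$ is one of them.
\item[(iii)] The density $\psi$ is bounded, continuous and positive, and $\E(Z\mid Z>0)\ge\lambda_+$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Let $\xi^{(i)}$ be the leading $i\times i$ submatrix of $\xi$, and put $\Delta_i(c)=\det(I_i+c\xi^{(i)})$, $\Delta_0=1$. If the index $i$ belongs to block $k$, then $\Delta_i/\Delta_{i-1}$ is the squared diagonal entry $t_k^2$ of $T_c$. Together with \eqref{eq:marg} this gives the product formula. Let $n_i(u)$ be the number of eigenvalues $\lambda$ of $\xi^{(i)}$ with $\lambda/u>1$. By Cauchy's interlacing theorem $n_i(u)-n_{i-1}(u)\in\{0,1\}$. This difference is determined by the zeros and poles of $\Delta_i/\Delta_{i-1}$, so it depends only on the block $k$. Call it $\epsilon_k(u)$. Then $A(u)=\sum_k\alpha_k\epsilon_k(u)$. Since $\sum_kN_k\epsilon_k(u)=n_N(u)\ge1$, some $\epsilon_k(u)$ equals one, and $A(u)\ge\min_k\alpha_k\ge1$.

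(ii) Consider $R_\xi$ on the space of all symmetric $N\times N$ matrices, and let $S_i$ be the subspace of matrices $\eta$ with $\eta^{(i)}=0$. For $\eta\in S_{i-1}$ we have $\eta^{(i)}=e_iv^\top+ve_i^\top$ with a unique $v\in\R^i$, where $e_i$ is the last unit vector. Then $\underline\eta^{(i)}=e_iv^\top$, and
$$(R_\xi\eta)^{(i)}=e_i(\xi^{(i)}v)^\top+(\xi^{(i)}v)e_i^\top .$$
So the $S_i$ are invariant, and $R_\xi$ acts on $S_{i-1}/S_i$ as $\xi^{(i)}$. Hence its spectrum, and the spectrum of its restriction to $W$, lies in $[\lambda_-,\lambda_+]$.

Next write $\frac{d}{dc}T_c=\underline\zeta\,T_c$ with $\zeta=\zeta(c)\in\cZ$. Differentiating $T_cT_c^\top=I+c\xi$ gives $\zeta+cR_\xi\zeta=\xi$. Thus $\zeta=(1+cR_\xi|_W)^{-1}\xi$ for small $c$. If $\zeta_kI_{N_k}$ are the diagonal blocks of $\zeta$, then
$$\sum_\lambda\frac{a_\lambda\lambda}{1+c\lambda}=\frac d{dc}\log\chi(T_c)=\sum_k\alpha_k\zeta_k(c).$$
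The right hand side is a rational function which can have a pole at $-1/\lambda$ only if $\lambda$ is an eigenvalue of $R_\xi|_W$.

(iii) Writing $\log(1+c\lambda)=\int_0^\lambda c(1+cu)^{-1}\dint u$, we get from (i)
$$(1+c\lambda_+)(1+c\lambda_-)M(c)=\exp\int_{\lambda_-}^{\lambda_+}\Big(\frac1{1+cu}-1\Big)\frac{A(u)-1}{|u|}\dint u .$$
The right hand side is the Laplace transform of $Z'=\sum u_iE_i$, where the $u_i$ form a Poisson process of intensity $(A(u)-1)/|u|\ge0$ on $(\lambda_-,\lambda_+)$ and the $E_i$ are independent standard exponential variables. The series converges absolutely because $A$ is bounded. So $Z$ is distributed as a sum $\lambda_+E+\lambda_-E'+Z'$ of independent terms, with $E,E'$ standard exponential. The density of $\lambda_+E+\lambda_-E'$ is bounded, continuous and positive, and $\psi$ inherits these properties. Finally, $\E\max(\lambda_+E+x,0)\ge\lambda_+\P(\lambda_+E+x>0)$ for every real $x$. Integrating this with respect to the law of $\lambda_-E'+Z'$ gives the last claim.
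\end{proof}

By (i) we have $a_{\lambda_\pm}\ge1$, so $M(c)\to\infty$ at both ends of $J_\xi$. This has two consequences. First, the mean
\begin{equation}\label{eq:mean}
\E\langle\xi_c,Y\rangle=-\frac{M'(c)}{M(c)}=\sum_\lambda\frac{a_\lambda\lambda}{1+c\lambda}
\end{equation}
has derivative $-\Var\langle\xi_c,Y\rangle<0$ and decreases from $\infty$ to $-\infty$ on $J_\xi$. Second, put $s(\xi)=\P(\langle\xi,Y\rangle>0)$ and
$$\Psi(c)=\int_0^\infty e^{-cx}\psi(x)\dint x,\qquad \Theta(c)=-\Psi'(c)+\frac{M'(c)}{M(c)}\Psi(c).$$
By \eqref{eq:marg},
\begin{equation}\label{eq:s}
s(\xi_c)=\frac{\Psi(c)}{M(c)},\qquad \frac d{dc}s(\xi_c)=-\frac{\Theta(c)}{M(c)} .
\end{equation}
Here $\Theta/M$ is the covariance of $\langle\xi_c,Y\rangle$ and the indicator of $\{\langle\xi_c,Y\rangle>0\}$, so it is positive. Since $\Psi(c)\le1$ for $c\ge0$ and $M(c)-\Psi(c)\le1$ for $c\le0$, the mass $s(\xi_c)$ decreases from $1$ to $0$ on $J_\xi$.

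\subsection{A Flow of Hyperplanes}
Fix a Euclidean structure on $W$ and the dual one on $W^*$. Let $\phi_W$ be the density of $Y|_W$, defined at every point, with values in $[0,\infty]$, by integrating $\phi$ over the fibre. If $\xi\in W\setminus\{0\}$ annihilates $Y_1,\dots,Y_m$, then these vectors yield a facet of $P_n^m$ exactly if the numbers $\langle\xi,Y_i\rangle$, $m<i\le n$, all have the same sign. The linear Blaschke--Petkantschin formula \cite[Theorem 7.2.1]{SW} therefore gives
\begin{equation}\label{eq:BP}
\cF(n)=\binom nm\int_{S(W)}(1-s(\xi))^{n-m}D(\xi)\dint\xi ,
\end{equation}
where $S(W)$ is the unit sphere of $W$ and
$$D(\xi)=\|\xi\|^{-m-1}\int_{(\xi^\perp)^m}w(y_1,\dots,y_m)\,\nabla_m(y_1,\dots,y_m)\prod_{i=1}^m\phi_W(y_i)\dint y_i .$$
Here $\nabla_m$ is the $m$-dimensional volume of the parallelepiped spanned by its arguments. The function $D$ is even and homogeneous of degree $-m-1$. It vanishes outside $U$, since a nonzero semidefinite $\xi$ has no zero in $C$.

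We do not need to compute $D$, only to follow it along the curves $c\mapsto\xi_c$. Let $\xi\in U$ and $g=\rho_W(T_c)$. As $T_cT_c^\top-I=c\xi$ lies in $W$, integrating \eqref{eq:tilt} over fibres yields
$$\phi_W(g^*y)\det g=M(c)^{-1}e^{-c\langle\xi,y\rangle}\phi_W(y),\qquad y\in W^*.$$
On $\xi^\perp$ the exponential factor equals one. The map $g^*$ sends $\xi^\perp$ onto $\xi_c^\perp$, preserves $w$, and multiplies $m$-dimensional volumes in $\xi^\perp$ by $\det g\,\|\xi_c\|/\|\xi\|$. This factor enters $m+1$ times, once through $\nabla_m$ and once for each $y_i$. Hence
\begin{equation}\label{eq:D}
D(\xi_c)=\det\rho_W(T_c)\,M(c)^{-m}D(\xi).
\end{equation}

From $I+t\xi_c=\rho(T_c)^{-1}(I+(c+t)\xi)$ we see that $J_{\xi_c}=J_\xi-c$ and $(\xi_c)_t=\xi_{c+t}$. So we have a flow on $U$, which is smooth because $T_c$ is a Cholesky factor. Differentiating $T_cT_c^\top=I+c\xi$ gives $T_c^{-1}\frac{d}{dc}T_c=\underline{\xi_c}$, and thus
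$$\frac d{dc}\xi_c=-L_{\xi_c}\xi_c,\qquad \frac d{dc}\log\det\rho_W(T_c)=\tr L_{\xi_c}.$$
The vector field $\xi\mapsto-L_\xi\xi$ on $W$ has divergence $-\tr L_\xi-\tr R_\xi$. Let $\cJ(\xi,c)$ be the Jacobian of the map $\xi\mapsto\xi_c$. By Liouville's formula and \eqref{eq:D},
\begin{equation}\label{eq:DJ}
D(\xi_c)\,\cJ(\xi,c)=D(\xi)\,M(c)^{-m}\exp\Big(-\int_0^c\tr R_{\xi_t}\dint t\Big).
\end{equation}

Consider the hyperplane $H=\{\eta\in W\colon\E\langle\eta,Y\rangle=0\}$. Its nonzero elements are indefinite, and by \eqref{eq:mean} each flow line meets it exactly once. So $(\eta,c)\mapsto\eta_c$, with $\eta\in H\setminus\{0\}$ and $c\in J_\eta$, is a bijection onto $U$. At $c=0$ its Jacobian is the velocity of the flow normal to $H$, which is $\theta\Var\langle\eta,Y\rangle$ with a constant $\theta>0$. For general $c$ it is $\theta\Var\langle\eta,Y\rangle\,\cJ(\eta,c)$. Now write $\eta=\tau\w$ with $\tau>0$ and $\w\in S(H)$, and replace $c$ by $c/\tau$. Since $(\tau\w)_{c/\tau}=\tau\w_c$ and $\cJ(\tau\w,c/\tau)=\cJ(\w,c)$, we obtain coordinates $\xi=\tau\w_c$ on $U$ in which the Lebesgue measure is
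$$\theta\,\tau^m\Var\langle\w,Y\rangle\,\cJ(\w,c)\dint\tau\dint c\dint\w .$$
By homogeneity, the spherical integral in \eqref{eq:BP} equals the Lebesgue integral of the same function over the shell $1\le\|\xi\|\le e$. In the new coordinates the integration over $\tau$ contributes $\int\tau^{-1}\dint\tau=1$. With \eqref{eq:DJ} we arrive at
\begin{equation}\label{eq:F}
\cF(n)=\int_{S(H)}B(\w)\,\cI_\w(n)\dint\w,
\end{equation}
where $B(\w)=\theta D(\w)\Var\langle\w,Y\rangle$ is nonnegative, even and independent of $n$, and where for $\xi\in U$
$$\cI_\xi(n)=\binom nm\int_{J_\xi}(1-s(\xi_c))^{n-m}M(c)^{-m}\exp\Big(-\int_0^c\tr R_{\xi_t}\dint t\Big)\dint c .$$
We substitute $s=s(\xi_c)$ and denote the inverse function, which is decreasing, by $c(s)$. By \eqref{eq:s},
\begin{equation}\label{eq:I}
\cI_\xi(n)=\binom nm\int_0^1(1-s)^{n-m}s^{m-1}\gamma_\xi(c(s))\dint s
\end{equation}
with
$$\gamma_\xi(c)=\frac1{\Psi(c)^{m-1}\Theta(c)}\exp\Big(-\int_0^c\tr R_{\xi_t}\dint t\Big).$$
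In the next subsection we prove the following statement.

\begin{lemma}\label{le:gamma}
For every $\xi\in U$ the function $\gamma_\xi$ is nondecreasing, and at least one of $\gamma_\xi$ and $\gamma_{-\xi}$ is not constant.
\end{lemma}

This suffices for Theorem~\ref{th:wishart}. Take a sequence of independent uniform variables in $(0,1)$, and let $V_n$ be the $m$-th smallest of the first $n$. Then \eqref{eq:I} reads $\cI_\xi(n)=\frac1m\E\gamma_\xi(c(V_n))$. We have $V_{n+1}\le V_n$, and $\P(V_{n+1}<s_1,\,V_n>s_2)>0$ whenever $0<s_1<s_2<1$. Hence $\cI_\xi(n)\le\cI_\xi(n+1)$, with strict inequality if $\gamma_\xi$ is not constant and $\cI_\xi(n)<\infty$. Since $\cF(n)$ is finite, $\cI_\w(n)$ is finite for almost all $\w$ with $B(\w)>0$. As $B$ is even, \eqref{eq:F} shows that $\cF(n)<\cF(n+1)$ unless $B=0$ almost everywhere, in which case $\cF$ vanishes identically. By the remark following \eqref{eq:sum}, this proves Theorem~\ref{th:wishart}.

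\subsection{Proof of Lemma~\ref{le:gamma}}
By \eqref{eq:marg}, replacing $\xi$ by $\xi_c$ shifts the argument of $M$, $\Psi$ and $\Theta$ by $c$ and divides them by $M(c)$. So $\gamma_\xi(c+t)/\gamma_{\xi_c}(t)$ does not depend on $t$, and it is enough to examine the derivative at zero,
$$(\log\gamma_\xi)'(0)=(m-1)\,\E(Z\mid Z>0)-\frac{\Theta'(0)}{\Theta(0)}-\tr R_\xi ,$$
for all $\xi\in U$. Let $\kappa_0\le\kappa_1\le\dots\le\kappa_m$ be the eigenvalues of $R_\xi$ on $W$, with algebraic multiplicities. By Lemma~\ref{le:marg} we have $\kappa_0=\lambda_-$ and $\kappa_m=\lambda_+\le\E(Z\mid Z>0)$. Bounding each of $\kappa_2,\dots,\kappa_m$ by this conditional mean gives
\begin{equation}\label{eq:delta}
\Theta(0)\,(\log\gamma_\xi)'(0)\ge\delta:=-\Theta'(0)-(\kappa_0+\kappa_1)\Theta(0).
\end{equation}

To compute $\Theta$, let $\psi_\lambda$ be the density of $Z+\lambda E$, where $\lambda\neq0$ and $E$ is an independent standard exponential variable. It is continuously differentiable, satisfies $\psi_\lambda+\lambda\psi_\lambda'=\psi$, and has Laplace transform $M(c)/(1+c\lambda)$. Inverting Laplace transforms in \eqref{eq:mean} gives the identity of continuous functions
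\begin{equation}\label{eq:x}
x\psi(x)=\sum_\lambda a_\lambda\lambda\,\psi_\lambda(x).
\end{equation}
Integration by parts in $\Psi(c)=\int_0^\infty e^{-cx}(\psi_\lambda+\lambda\psi_\lambda')\dint x$ shows that
$$\int_0^\infty e^{-cx}\psi_\lambda(x)\dint x=\frac{\Psi(c)+\lambda\psi_\lambda(0)}{1+c\lambda}.$$
We insert these two formulas into $-\Psi'(c)=\int_0^\infty e^{-cx}x\psi(x)\dint x$ and use \eqref{eq:mean}. This yields
$$\Theta(c)=\sum_\lambda\frac{a_\lambda|\lambda|\,q(\lambda)}{1+c\lambda},\qquad q(\lambda)=|\lambda|\psi_\lambda(0)=\int_0^\infty\psi(-x\sgn\lambda)\,e^{-x/|\lambda|}\dint x .$$
On each of the two open half-axes, $q$ is positive and increasing in $|\lambda|$. At $x=0$, equation \eqref{eq:x} says that $\sum a_\lambda q(\lambda)\sgn\lambda=0$. So we have two expressions for $\delta$,
\begin{align}
\delta&=\sum_\lambda a_\lambda\,q(\lambda)\,|\lambda|\,(\lambda-\kappa_0-\kappa_1)\label{eq:d1}\\
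&=\sum_\lambda a_\lambda\,q(\lambda)\,(\lambda-\kappa_0)(\lambda-\kappa_1)\sgn\lambda .\label{eq:d2}
\end{align}

By Lemma~\ref{le:marg}(ii) the sums may be taken over the set $\Lambda$ of nonzero eigenvalues of $R_\xi$ on $W$. Some of the $a_\lambda$ may be negative, but their tail sums are at least one by Lemma~\ref{le:marg}(i). Call a function $f\ge0$ on $\Lambda$ admissible if it is nondecreasing in $|\lambda|$ on each half-axis. Summation by parts on each half-axis shows that an admissible function satisfies
\begin{equation}\label{eq:abel}
\sum_{\lambda\in\Lambda}a_\lambda f(\lambda)\ge f(\lambda_+)+f(\lambda_-).
\end{equation}

Assume first that $\kappa_1\le0$. For $\lambda>0$ the factor $|\lambda|(\lambda-\kappa_0-\kappa_1)$ in \eqref{eq:d1} is positive and increasing. For $\lambda\le0$ it equals $|\lambda|(|\kappa_0|+|\kappa_1|-|\lambda|)$. This is nonnegative and increasing in $|\lambda|$ on $[\kappa_1,0]$, and it takes the same value at $\kappa_0$ as at $\kappa_1$. No eigenvalue lies strictly between $\kappa_0$ and $\kappa_1$. So the product of this factor with $q$ is admissible and positive at $\lambda_+$, and \eqref{eq:abel} gives $\delta>0$.

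Assume now that $\kappa_1>0$. The factor $(\lambda-\kappa_0)(\lambda-\kappa_1)\sgn\lambda$ in \eqref{eq:d2} vanishes at the only negative eigenvalue $\kappa_0$. It is nonnegative and increasing on $[\kappa_1,\infty)$, which contains all other eigenvalues. Again its product with $q$ is admissible, and $\delta\ge0$.

By \eqref{eq:delta} we conclude that $\gamma_\xi$ is nondecreasing for every $\xi\in U$, and that it is not constant if $\kappa_1\le0$. If $\kappa_1>0$, then the second smallest eigenvalue of $R_{-\xi}=-R_\xi$ is $-\kappa_{m-1}\le-\kappa_1<0$, because $m\ge2$. In this case $\gamma_{-\xi}$ is not constant. \qed

\subsection{The Case of Random Polytopes in a Homogeneous Body}
Let $K\subset\R^d$ be homogeneous, and let $C$ be the cone over $K$. We realize the dual cone of $C$ as a matrix cone $\Omega$ as in Section~\ref{sec:wishart}, in such a way that the last coordinate function of $\R^{d+1}$ corresponds to $I$. Let $Y$ have a density proportional to $e^{-\langle I,y\rangle}$ on $C$. For $y=t(x,1)$ we have $\dint y=t^d\dint t\dint x$, so $Y/\langle I,Y\rangle$ is uniformly distributed in $K\times\{1\}$.

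Since $\rho(T)^*C=C$, condition \eqref{eq:h} holds with $\chi=\det\rho$. Every $T\in\cT$ is the product of a diagonal and a unipotent element of $\cT$. For unipotent $T$ the map $\rho(T)$ is unipotent, and for diagonal $T$ it multiplies block $(l,k)$ by $t_lt_k$. Therefore $Y$ is a Wishart vector with
$$\alpha_k=1+\frac12\sum_{l>k}\dim\cV_{lk}+\frac12\sum_{l<k}\dim\cV_{kl}\ge1 ,$$
and Theorem~\ref{th:body} follows from Theorem~\ref{th:wishart}. \qed

\subsection{The Case of Dirichlet and Gaussian Polytopes}
Let $\cZ$ be the space of diagonal matrices of size $r=d+1$. Then $C$ is the positive orthant and $\rho(T)^*y=(t_k^2y_k)_k$. The function $h(y)=\mathrm{const}\cdot\prod y_k^{\alpha_k-1}$ on $C$ satisfies \eqref{eq:h}. The coordinates of $Y$ are independent gamma variables with shapes $\alpha_k$, and $Y/\langle I,Y\rangle$ has the Dirichlet distribution with these parameters. So Theorem~\ref{th:wishart} gives the first part of Theorem~\ref{th:dir}.

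As a function of $n\ge d+1$ points, $f_j$ is bounded, affinely invariant, and locally constant at configurations in general position. Hence the non-strict form of \eqref{eq:mon} is preserved under invertible affine maps, and under weak limits which have a density. Multiply the first $d$ coordinates of the Dirichlet vector by $\alpha_{d+1}$ and let $\alpha_{d+1}\to\infty$. The limit has independent gamma coordinates with shapes $\alpha_1,\dots,\alpha_d$. If we then standardize some of these coordinates and let their shapes tend to infinity, they become normal. This proves the second part of Theorem~\ref{th:dir}. \qed

\end{document}
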